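# Unlearning Leaves a Trace: One Cut in an Auxiliary Objective Makes LRSAO Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LRSAO algorithm of Bendahi, Fradin and Lerasle optimizes $\text{Jump}_\ell$ in expected time $\Theta(n^2/\ell^2+n\log n)$, without restarts, with the help of the objectives LeftBridge and RightBridge. We ask whether it matters that RightBridge is supplied in one piece. We cut it, at distance $k$ from the optimum, into two monotone objectives that overlap in $w$ steps. No information is lost, and neither piece is ever misleading.

The answer is a sharp threshold. For a range of parameters that contains those of the original experiments, and for $k\to\infty$, the expected runtime is polynomial if and only if $w\ge2$. For $k=\lfloor n/50\rfloor$ it is $2^{\Theta(n)}$ when $w\le1$ and $\Theta(n\log n)$ when $w\ge2$. For $w=0$ and $k=O(\sqrt n)$ it is $\Theta\big(\binom nk\big)$, the time of a blind walk, and a constant fraction of the runs are that slow. Every fixed overlap $w$ is defeated by adding $w$ constant objectives.

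**Keywords:** Evolutionary Algorithms, Reinforcement Learning, EA+RL, Lower Bounds

## 1 Introduction

A common way to obtain auxiliary objectives is to decompose a function into parts [8]. In the EA+RL method [6], a reinforcement learning agent decides which objective guides the search at each step. Bendahi, Fradin and Lerasle [4] added a penalty for moves that leave the selected objective unchanged. Their algorithm, LRSAO, can therefore *unlearn* an objective that has become flat. On $\text{Jump}_\ell$ it crosses the left plateau with LeftBridge, abandons it, and crosses the right plateau with RightBridge.

In that benchmark one objective spans each plateau. *What happens if the same bridge comes in two pieces?* One would expect the agent to unlearn the first piece where it ends and to continue with the second. We show that it can instead be as slow as if the second piece were missing.

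Two effects combine. First, LeftBridge keeps a vanishing remainder of its early rewards, which places it permanently just ahead of the second piece in the agent's ranking. When the first piece is dropped, LeftBridge is tried next and typically moves one step back. The second piece is then tested just outside its range, and is penalized. Second, the first piece repairs this loss and is relearned, while the others keep their penalties. Each failed test thus makes the next one geometrically more expensive.

We prove **(1)** lower bounds that match the time of a blind walk, **(2)** that an overlap of two steps is exactly what restores polynomial time, and **(3)** that restarts, which LRSAO was designed to avoid, reduce the exponential runtime to $O(n\log n)$.

## 2 Related Works

Antipov and Buzdalova [2] proved an $O(n^2\log(n)/\ell)$ bound for EA+RL with restarts on $\text{Jump}_\ell$, which [4] improved. The conclusion of [4] proposes benchmarks with more regions. We keep the target and its regions, and change only how one helper is presented.

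The closest earlier observation is in Petrova and Buzdalova [10]. They explain, building on earlier analyses, why EA+RL struggles when two helpers exchange roles inside a plateau of the target. Their helpers become obstructive, and their agent receives no signal inside the plateau. Here neither piece is obstructive, and the agent is told of every useless step. We know of no earlier superpolynomial lower bound for LRSAO.

Brockhoff et al. [5] showed that extra objectives can make plateaus harder for Pareto-based algorithms. Alanazi and Lehre [1] proved that additive reinforcement of mutation operators can degenerate to uniform choice, while Oliveto et al. [9] gave parameters for which it is optimal on LeadingOnes. Antipov and Doerr [3] determined the time of a blind walk on a plateau of constant radius.

Lemma 3 adapts arguments from [4], and we follow [4] in cutting a run into excursions.

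## 3 Problem Statement

### 3.1 The Auxiliary and Target Objectives

The *position* of $x\in\{0,1\}^n$ is $\|x\|_1$. Each function of [4] equals $\|x\|_1$ on the positions listed below and $0$ elsewhere:

- the target $\mathtt J=\text{Jump}_\ell$, on $[\ell+1..n-\ell-1]\cup\{n\}$;
- $\mathtt L=\text{LeftBridge}$, on $[0..\ell+1]$;
- $\mathtt R=\text{RightBridge}$, on $[n-\ell-1..n]$.

We call $[0..\ell]$ the *left plateau*, $[\ell+1..n-\ell-1]$ the *slope*, and $[n-\ell..n-1]$ the *right plateau*.

Fix an integer $w\ge0$, the *overlap*. Let $n$ be large, and let
$$2\le k\le n/50,\qquad k+w+13\le \ell\le\lfloor (n-1)/2\rfloor-2 .$$
We replace $\mathtt R$ by the two pieces
$$\mathtt A=\min\{\mathtt R,\;n-k\},\qquad \mathtt B=\max\{\mathtt R,\;n-k-w\}.$$
Both are nondecreasing in the position. The piece $\mathtt A$ is strictly increasing on $[n-\ell-2..n-k]$, the piece $\mathtt B$ is strictly increasing on $[n-k-w..n]$, and each is flat elsewhere. For $w=0$ we have $\mathtt A+\mathtt B=\mathtt R+(n-k)$.

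### 3.2 The LRSAO Algorithm

We run the algorithm of [4] unchanged, with objectives $\{\mathtt L,\mathtt J,\mathtt A,\mathtt B\}$. It starts from $x=0^n$ and $Q\equiv0$, and repeats the following *step* until $x=1^n$.

1. Let $s=\mathtt J(x)$ be the state. Obtain the proposal $y$ by flipping one uniformly random bit of $x$.
2. Select an objective $f$ that maximizes $Q[s,\cdot]$, breaking ties uniformly.
3. If $f(y)<f(x)$, reject $y$ and set $\rho=0$. If $f(y)>f(x)$, accept $y$ with $\rho=f(y)-f(x)$. If $f(y)=f(x)$, accept $y$ with $\rho=-r$; such a step is *penalized*.
4. With $s'$ the new state, set $Q[s,f]\gets(1-\alpha)Q[s,f]+\alpha\big(\rho+\gamma\max_gQ[s',g]\big)$.

Here $\alpha,\gamma\in(0,1)$ and $r>0$. Both plateaus belong to state $0$. The runtime $T$ is the number of steps.

## 4 Notation and the Main Assumptions

### 4.1 Notation

| Symbol or term | Meaning |
|---|---|
| $p$, $N$ | $k/n$ and $\binom nk$ |
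| $\lambda$, $\delta$ | $1-\alpha(1-\gamma)$ and $\log_\lambda(1-\lambda)$ |
| $M$ | $(n-\ell-1)/(1-\gamma)$ |
| height | $\lVert x\rVert_1-(n-k)$; the cut is at height $0$, the optimum at height $k$ |
| $f^+$, $f^-$ | a step that selects $f$, with an upward or a downward proposal |
| internal step | a step from state $0$ to state $0$ |

### 4.2 The Main Assumptions

We always make the assumption of [4], which in this notation reads
$$\frac{\lambda}{1-\lambda}(n-\ell-1)<r<\frac1{\alpha\gamma}.\tag{H}$$
For the sharp threshold we also assume that
$$\alpha\in(\tfrac12,1)\text{ is a constant and } r\le(1-\gamma)/\gamma .\tag{F}$$
Both hold for the parameters of the experiments in [4]: $\alpha=0.8$, $\gamma=1/(n+1)$ and $r=n\lambda/(1-\lambda)$. Together, (H) and (F) give $r=\Omega(n)$, $\gamma=O(1/n)$ and $\delta\le1-\Omega(1)$. Implicit constants may depend on $w$ and, under (F), on $\alpha$.

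## 5 Runtime Analysis of LRSAO

### 5.1 Main Results

**Theorem 1 (Overlap Threshold).** *Assume (H) and (F).*

1. *If $w=0$, then $\mathbb P(T\ge N)=\Omega\big((1-11p)^{4k}\big)$.*
2. *If $w=1$, then $\mathbb P(T\ge N)=\Omega\big(p\,2^{-4k}(1-11p)^{4k}\big)$.*
3. *If $w\ge2$, then $\mathbb E(T)=O(n^4/k^4+n\log n)$.*
4. *For every $w$, we have $\mathbb E(T)=O(N)$, and $T=O(n\log n)$ with probability $\Omega(1)$.*

For $w=0$ this gives $\mathbb E(T)=\Theta(N)$ when $k=O(\sqrt n)$, and $\mathbb E(T)=N^{1-o(1)}$ when $k=o(n)$.

Since $N\ge(n/k)^k$ and $(1-11p)^4/16>1/44$, both $w=0$ and $w=1$ give $\mathbb E(T)=\Omega\big(p\,(n/(44k))^k\big)$. This is superpolynomial whenever $k\to\infty$, and exponential for $k=\lfloor n/50\rfloor$. For that $k$, part 3 is tight, because every bit must be flipped at least once.

By part 4, restarting every $Cn\log n$ steps, for a suitable constant $C$, gives expected time $O(n\log n)$.

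The second result shows that neither a larger overlap nor any other constant learning rate makes the algorithm safe.

**Theorem 2 (No Fixed Overlap Is Safe).** *Fix $w\ge0$ and add $w$ constant functions to the objectives. For all $\alpha,\gamma,r$ satisfying (H), which may depend on $n$,*
$$\mathbb E(T)\ge 2^{-O(k+\delta)}\binom nk .$$

With $\varepsilon=\alpha(1-\gamma)$ we have $\delta\le\varepsilon^{-1}\ln(1/\varepsilon)$. So if $k=\lfloor\kappa n\rfloor$ for a small enough constant $\kappa>0$, the bound is $2^{\Omega(n)}$ whenever $\varepsilon=\omega(\log(n)/n)$. For $w=2$, adding two constant functions thus raises the expected runtime from $\Theta(n\log n)$ to $2^{\Omega(n)}$.

Sections 5.2 and 5.3 and Lemma 8 hold with or without the constant objectives. All statements about $Q$ concern times before $T$.

### 5.2 Some Properties of the Q-Table

**Lemma 3.**

1. *Each state has at most one positive entry.*
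2. *All entries lie in $(-r/(1-\gamma),M)$. A penalized step leaves the updated entry negative.*
3. *On the slope, $Q[s,\mathtt J]\ge0$ and $Q[\ell+1,\mathtt L]=Q[n-\ell-1,\mathtt J]=0$. Once $\mathtt J$ has moved upward from a slope position, the run never goes below that position.*
4. *Until the right plateau is first reached, each objective other than $\mathtt L$ makes at most one step in state $0$, and that step is internal and penalized. At the first arrival on the right plateau, $Q[0,\mathtt L]>0$.*

*Proof.* (1) While a state has a positive entry, only that entry is updated.

(2) Rewards lie in $[-r,n-\ell-1]$, so both bounds follow by induction. After a penalty the entry is less than $\lambda M-\alpha r$, which is negative by (H).

(3) On the slope, $\mathtt J$ is never penalized and never leaves the slope. By induction its entries stay nonnegative, and stay positive once positive. An upward move makes the entry positive. From then on only $\mathtt J$ is selected there, and it rejects downward proposals. The two zero entries belong to strict local maxima, where every update multiplies the entry by $\lambda$.

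(4) On the left plateau $\mathtt L$ is never penalized. By (3), $Q[0,\mathtt L]$ therefore stays nonnegative, and is positive from the first upward move of $\mathtt L$ on. Any other objective used below position $\ell$ is penalized and is not selected again. There are fewer than $\ell$ such objectives, so $\mathtt L$ moves upward before position $\ell$ is reached. ∎

State $0$ is easiest to follow on a logarithmic scale. Define the *depth* of an objective $f$ by
$$d_f=\log_\lambda z_f,\qquad z_f=1+(1-\gamma)Q[0,f]/r .$$
By Lemma 3(2) and (H), $0<z_f<1/\lambda$, so $d_f>-1$. The depth has the opposite sign to $Q[0,f]$, and depth $1$ means $Q[0,f]=-\alpha r$. In state $0$ the agent selects an objective of minimum depth.

**Lemma 4 (Depth Lemma).** *Consider a step from state $0$ that selects $f$ at depth $d$ and does not find the optimum.*

1. *If it is internal and penalized, the new depth is $d+1$.*
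2. *If it is internal and unpenalized, the new depth is less than $\delta$, and a rejection preserves the sign of the depth. Afterwards $f$ is the unique objective of minimum depth, unless the step is a rejection at depth $0$, which changes nothing.*
3. *In all cases the new depth is at most $\max\{d,0\}+1$. It is at most $\max\{d,0\}$ if the step is unpenalized.*
4. *Under (F), a penalized step onto the slope with $d=O(1)$ adds $1\pm o(1)$ to the depth. It adds at most $1$ if $d\ge0$.*

*Proof.* In an internal step, $f$ attains the maximum in the update. Hence $Q\gets\lambda Q+\alpha\rho$, that is,
$$z\gets\lambda z+(1-\lambda)(1+\rho/r).$$
This gives (1) and the first sentence of (2). If $\rho\ge0$, the entry strictly increases or stays positive, unless $Q=\rho=0$. With Lemma 3(1) this gives uniqueness.

For a step onto the slope, the maximum in the update is nonnegative by Lemma 3(3). So in all cases the new entry is at least $\lambda\min\{Q,0\}+\alpha\rho$. This gives (3) and the last claim of (4). Finally, under (F) all entries are $O(r)$ in absolute value. A step onto the slope therefore differs from an internal one by $O(\gamma)=o(1)$ in $z$, while $z=\Omega(1)$. ∎

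### 5.3 Key Lemmas for the Cut

Let $\tau$ be the time just after $\mathtt A$ first moves upward from a position in $[n-\ell..n-k-1]$. By Lemma 4(2), $\mathtt A$ is then kept until it reaches height $0$.

A time $t\ge\tau$ is *ready* if the height is $0$ and the previous step was an unpenalized step of $\mathtt A$. At a ready time, $\mathtt A$ is the unique objective of minimum depth, and $-1<d_{\mathtt A}<\delta$.

An *excursion* starts at a ready time. It ends with its first unpenalized step, or at the optimum. It is *trivial* if its first proposal is downward, and hence rejected. Inside the right plateau:

- $\mathtt L$, $\mathtt J$ and the constant objectives are always penalized;
- $\mathtt A$ is penalized exactly when both $x$ and $y$ have height at least $0$;
- $\mathtt B$ is penalized exactly when both $x$ and $y$ have height at most $-w$.

If an excursion ends with an unpenalized step of $\mathtt A$, then $\mathtt A$ is kept until the next ready time.

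Penalized steps are accepted. The proposals of an excursion therefore follow the *blind walk* $S_0=0,S_1,\dots$, which moves up from $h$ with probability $p_h=(k-h)/n$ and down with probability $q_h=1-p_h$. We continue this walk independently after the excursion ends. Put
$$U_t=\{S_1,\dots,S_t\ge0\},\qquad u_t=\mathbb P(U_t),\qquad \mathrm{Hit}=\{S\text{ reaches }k\text{ before }-1\}.$$

**Lemma 5 (Blind Walk).**

1. $\frac12\binom{n-1}k^{-1}\le\mathbb P(\mathrm{Hit})\le\binom{n-1}k^{-1}\le 2/N$.
2. $(p/2)^{\lceil t/2\rceil}\le u_t\le(4p)^{t/2}$. *In particular, $u_t\le1/N$ for $t\ge4k$.*
3. $\mathbb P(S_t\le1\mid U_t)\ge1-4p$ *for every $t$.*

*Proof.* (1) The gambler's ruin formula gives
$$\mathbb P(\mathrm{Hit})^{-1}=\sum_{j=0}^k\prod_{i=0}^{j-1}\frac{q_i}{p_i}=\binom{n-1}k\sum_{j=0}^k\binom{n-1}j^{-1},$$
and the last sum lies in $[1,2]$.

(2) For the lower bound, alternate between $0$ and $1$. For the upper bound, each of the at most $2^t$ paths in $U_t$ has at least $t/2$ upward steps. Finally, $(4p)^{2k}\le(p/e)^k\le1/N$, because $p\le1/50$.

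(3) Let $g_t(h)=\mathbb P(U_t,\,S_t=h)$. We show by induction on $t$ that
$$g_t(h+2)\le c_h\,g_t(h),\qquad c_h=\frac{h+3}{h+1}\cdot\frac{p_{h+1}}{q_{h+1}}\qquad(0\le h\le k-1).$$
The cases $t=0$ and $h=k-1$ are clear. The product $p_hq_{h+1}$ decreases in $h$. With the induction hypothesis and $g_t(-1)=0$, this gives for $h\le k-2$
$$g_{t+1}(h+2)=p_{h+1}g_t(h+1)+q_{h+3}g_t(h+3)\le\Big(1+\frac{h+4}{h+2}\Big)p_{h+1}\,g_t(h+1),$$
$$g_{t+1}(h)=p_{h-1}g_t(h-1)+q_{h+1}g_t(h+1)\ge\Big(\frac h{h+2}+1\Big)q_{h+1}\,g_t(h+1).$$
The first right-hand side is $c_h$ times the second, which completes the induction. Since $c_h\le4p$, summing over $h$ gives $\mathbb P(U_t,\,S_t\ge2)\le4p\,u_t$. ∎

By (1) and (2), local search on $\mathtt A$ alone needs $\Theta(N)$ expected steps to get from the cut to the optimum. By (3), however long it takes to unlearn $\mathtt A$, the search is almost always still at the cut when this happens.

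For the lower bounds we divide the run into *trials*, each beginning with an excursion. A trial comes with an integer $t$, determined by the past, and an event $G\subseteq U_t$. It is *short* if neither $U_t$ nor $\mathrm{Hit}$ occurs, *lost* if $G$ occurs and $\mathrm{Hit}$ does not, and *bad* otherwise.

**Lemma 6 (Survival Lemma).** *Let $\pi=\Omega(1)$ and $j^*\in\mathbb N$. Suppose that the following hold from some ready time on, as long as no trial has been bad:*

- *short and lost trials do not find the optimum;*
- *given the past, $\mathbb P(G)\ge\pi u_t$;*
- *$t\ge4k$ once $j^*$ trials have been lost.*

*Then, given the history up to that ready time, $\mathbb P(T\ge N)=\Omega(\pi^{j^*})$.*

*Proof.* Put $\beta=1/\pi-1$ and $\theta=3/(\pi N)$. In any trial,
$$\mathbb P(\text{bad})\le\mathbb P(\mathrm{Hit})+u_t-\mathbb P(G)\le\mathbb P(\mathrm{Hit})+\beta\,\mathbb P(G)\le\theta+\beta\,\mathbb P(\text{lost}).$$
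After $j^*$ lost trials, Lemma 5 gives $\mathbb P(\text{bad})\le\mathbb P(\mathrm{Hit})+u_t\le\theta$.

Let $j_i$ count the lost trials among the first $i$. Set $X_i=(1+\beta)^{\min\{j_i,j^*\}}$ if none of these $i$ trials is bad, and $X_i=0$ otherwise. The two estimates give $\mathbb E(X_{i+1})\ge(1-\theta)\mathbb E(X_i)$. Every trial takes at least one step, so
$$\mathbb P(T\ge N)\ge\mathbb P(X_N>0)\ge\pi^{j^*}(1-\theta)^N=\Omega(\pi^{j^*}).\qquad∎$$

### 5.4 The First Phase: Reaching the Cut

The *level* $D$ is the number of penalties that $\mathtt B$ has received in state $0$.

**Lemma 7 (Runtime of the First Phase).** *Under (F), the first ready time has expectation $O(n^2/\ell^2+n\log n)$. At that time $D\le4$ and $d_{\mathtt B}=D-\zeta$, with $0\le\zeta=o(1)$.*

*Proof.* After $\tau$, the climb to height $0$ takes $O(n\log n)$ expected steps and uses only $\mathtt A$. So we consider times before $\tau$.

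*Returns.* A *return* is a move from $\ell+1$ to $\ell$ after the right plateau has been reached. Only $\mathtt A$ and $\mathtt B$ can make this move, and by Lemma 3 each is selected at most once at $\ell+1$. The first move from $\ell+1$ to $\ell+2$ either uses up one of them, or is made by $\mathtt J$ and rules out a return. So there is at most one return.

At the first visit to a slope position $s\le n/2$, the objective $\mathtt J$ moves upward with probability at least $1/8$. Hence, if $\ell\le n/4$, a return has probability $2^{-\Omega(n)}$.

*Depths.* Suppose that the position has not yet exceeded $n-\ell+12$. Then $\mathtt A$ has not been penalized on the right plateau, and every step of $\mathtt B$ has been penalized. At the first arrival on the right plateau all depths are at most $1$. Lemma 4(3) now gives:

- before a return, $d_{\mathtt A}\le1$ and all depths are at most $2$;
- while back on the left plateau, $d_{\mathtt L}\le2$ and all depths are at most $3$;
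- afterwards, $d_{\mathtt A}\le3$ and all depths are at most $4$.

In one visit to a plateau, only three objectives can be penalized, and each in at most four internal steps. By induction on time, the position never exceeds $n-\ell+12$ before $\tau$. The claims on $\mathtt B$ follow from Lemma 4(1) and (4).

*Time below the right plateau.* The entry $Q[n-\ell-1,\mathtt A]$ stays nonnegative. Indeed, a rejection multiplies it by $\lambda$, and an upward move has $\rho+\gamma\max Q[0,\cdot]>1-\gamma r/(1-\gamma)\ge0$.

Upward proposals are rejected only by $\mathtt L$ at $\ell+1$ and by $\mathtt J$ at $n-\ell-1$. By Lemma 3(3), each of these is selected there with probability at most $1/2$. So a step at position $i\le n-\ell-1$ moves upward with probability at least $(n-i)/(2n)$.

The number of upward moves from $i$ exceeds the number of downward moves from $i+1$ by at most one. Below the right plateau, every downward move is penalized, except those of $\mathtt L$ from $\ell+2$. There are at most three penalized steps at each slope position. There are $O(1)$ on the left plateau, which is visited at most three times. Position $\ell+2$ is thus left upward at most four times, so $O(1)$ expected steps are spent there.

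It follows that the expected time at positions below $n-\ell-1$ is $O(n\log n)$. The expected time at $n-\ell-1$ is $O(n/\ell)\,\mathbb E(V)$, where $V$ counts the visits to the right plateau.

*Visits.* These visits contain $O(V)$ moves and $O(n/\ell)$ expected rejections by $\mathtt A$. It remains to show that $\mathbb E(V)=O(n/\ell)$.

Before a return, $\mathtt L$ and $\mathtt B$ make $O(1)$ steps on the right plateau, since each such step adds $1-o(1)$ or more to a depth. A visit starts with an upward move with probability $\ell/n$. If it then ends before $\tau$, it contains at least three moves. They are not all made by $\mathtt J$, because $d_{\mathtt J}>1\ge d_{\mathtt A}$ after two of them. So only $O(1)$ visits start upward, and the expected number of visits before a return is $O(n/\ell)$.

After a return, a visit that starts with $13$ upward proposals contains $\tau$. Hence
$$\mathbb E(V)=O(n/\ell)+\mathbb P(\text{return})\cdot O\big((n/\ell)^{13}\big)=O(n/\ell).\qquad∎$$

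Let $E$ be the following event. The first steps select $\mathtt J$, $\mathtt B$, the constant objectives (if any) and $\mathtt L$, in this order, and all move upward. Moreover, $\mathtt J$ moves upward at the first visit to $\ell+1$. Clearly $\mathbb P(E)=\Omega(1)$.

**Lemma 8 (The Trace of LeftBridge).** *On $E$, the optimum is not found before the first ready time. At that time $d_{\mathtt A}<0<d_{\mathtt L}$, and all other depths equal $1$. Under (F), $d_{\mathtt L}=1-\eta$ with $0<\eta=o(1)$.*

*Proof.* By Lemma 3(3) the left plateau is not visited again. At the first arrival on the right plateau, $\mathtt L$ is selected and penalized, so $d_{\mathtt L}>0$. Then $\mathtt A$, at depth $0$, is the unique objective of minimum depth. It alone is used in state $0$ until the first ready time, and its rewards make $d_{\mathtt A}$ negative.

The last update of $Q[0,\mathtt L]$ on the left plateau had reward $1$. Under (F) we thus have $\alpha\le Q[0,\mathtt L]\le1+\gamma M=O(1)$ before the penalty. After it,
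$$\alpha(1-\alpha)\le Q[0,\mathtt L]+\alpha r\le O(1).\tag{A}$$
Since $r=\Omega(n)$, the claim follows. ∎

### 5.5 The Second Phase: Locking Out the Second Piece

Assume (F) until the proof of Theorem 2. A ready time is *locked at level* $D\ge2$ if
$$0<d_{\mathtt A}<\delta\quad\text{and}\quad(d_{\mathtt L},d_{\mathtt J},d_{\mathtt B})=(D-\eta,D,D)\quad\text{with }0<\eta<1-\delta .$$

**Lemma 9.** *A locked time occurs with probability $\Omega(1)$ if $w=0$, and with probability $\Omega(\ell/n)$ if $w=1$.*

*Proof.* We prescribe a bounded number of nontrivial excursions. Conditions on $d_{\mathtt A}$ refer to the start of the excursion in question. The trivial excursions in between preserve the sign of $d_{\mathtt A}$ and all other depths.

In each prescribed excursion, every step selects an objective of minimum depth by Lemma 4, only the first proposal is upward, and only the last step is unpenalized. So each has probability $\Omega(1)$, given that it is nontrivial.

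*Step 1: reaching $(d_{\mathtt L},d_{\mathtt J},d_{\mathtt B})=(2-\eta,2,2)$ with $0<\eta=o(1)$.*

For $w=0$, start from Lemma 8.

- If $d_{\mathtt A}\le-\eta$, use $\mathtt A^+\mathtt A^-\mathtt L^-\mathtt J^-\mathtt B^-\mathtt A^-$.
- If $-\eta<d_{\mathtt A}<0$, use $\mathtt A^+\mathtt L^-\mathtt A^-$, which makes $d_{\mathtt A}$ positive, and then $\mathtt A^+\mathtt J^-\mathtt B^-\mathtt A^-$.

For $w=1$, modify $E$ so that $\mathtt A$ also makes an upward step before $\mathtt L$ does. Then $d_{\mathtt J}=d_{\mathtt A}=d_{\mathtt B}=1$ on arrival at $n-\ell$. Let the first two visits to the right plateau each consist of the step $\mathtt L^-$. By (A) and Lemma 4(4), this gives $d_{\mathtt L}=2-\eta$. Let the third visit start with $\mathtt J^+\mathtt B^-$. Then $\mathtt A$ is selected and climbs to height $0$. All this has probability $\Omega(\ell/n)$.

*Step 2: making $d_{\mathtt A}$ positive.* The excursion $\mathtt A^+\mathtt A^-\mathtt A^-$ makes $d_{\mathtt A}$ positive and changes no other depth. There are three cases.

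- If $d_{\mathtt A}>0$, the time is already locked.
- If $d_{\mathtt A}\le-\eta$, use $\mathtt A^+\mathtt A^-\mathtt A^-$.
- If $-\eta<d_{\mathtt A}\le0$, use $\mathtt A^+\mathtt A^-\mathtt L^-\mathtt A^-$, which gives $(3-\eta,2,2)$. If then $d_{\mathtt A}\le0$, use $\mathtt A^+\mathtt A^-\mathtt A^-$. Next use $\mathtt A^+\mathtt A^-\mathtt J^-\mathtt B^-\mathtt A^-$, which gives $(3-\eta,3,3)$. Finish with $\mathtt A^+\mathtt A^-\mathtt A^-$. ∎

*Proof of Theorem 1(1) and (2).* At a time locked at level $D$,
$$d_{\mathtt A}+D-1<D-\eta<D<d_{\mathtt A}+D<D+1-\eta .$$
So, for as long as the excursion lasts, the agent selects $\mathtt A$ exactly $D$ times, then $\mathtt L$, then $\mathtt J$ and $\mathtt B$ in random order, and then $\mathtt A$.

Take $t=D$. A short trial is a single excursion that uses only $\mathtt A$ and ends with a rejection. It leaves the run locked at level $D$. Let $G$ be the event that:

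- $U_D$ holds and $S_D\le1$;
- the next three proposals are downward, and $\mathtt J$ precedes $\mathtt B$ if $w=1$;
- the next nontrivial excursion, which ends the trial, is $\mathtt A^+\mathtt A^-\mathtt A^-$.

In a lost trial, $\mathtt B$ moves downward from a height at most $-w$, and is penalized. Then $\mathtt A$ is selected below height $0$ and climbs back. The other depths are now at least $3-\eta>2+\delta$, so $\mathtt A$ is selected in the first three steps of the next nontrivial excursion. The trial therefore ends locked at level $D+1$.

The three downward proposals start at heights at least $0$, $-1$ and $-2$. They fail with total probability at most $(3k+3)/n\le4.5p$. The two downward proposals of the last excursion fail with probability at most $2p$. With Lemma 5(3),
$$\mathbb P(G)\ge2^{-w}(1-11p)\,u_D .$$
Now apply Lemma 9, and Lemma 6 with $\pi=2^{-w}(1-11p)$ and $j^*=4k$. For $w=1$, use $\ell/n\ge p$. ∎

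*Proof of Theorem 2.* We no longer assume (F). Condition on $E$. If no ready time occurs, then $T=\infty$. Otherwise we maintain the invariant that $\mathtt J$, $\mathtt B$ and the $w$ constant objectives have a common depth $D$.

At a ready time let $m=\min\{d_{\mathtt L},D\}$, and let $t\ge1$ be the least integer with $d_{\mathtt A}+t\ge m$. The first $t$ steps of the excursion select $\mathtt A$. A short trial is again a single excursion that changes only $d_{\mathtt A}$.

Let $\mathcal C$ be the set of objectives other than $\mathtt A$ whose depth is at most $d_{\mathtt A}+t$. It is nonempty, and it contains all or none of the objectives in the invariant. After one penalty, each member has depth at least $m+1>d_{\mathtt A}+t$. So with probability $\Omega(1)$ the ties are broken as follows: the members of $\mathcal C$ are selected once each, with $\mathtt B$ after $\mathtt J$ and the constant objectives, and then $\mathtt A$ is selected.

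Let $G$ be the event that $U_t$ holds, $S_t\le1$, this order occurs, and these at most $w+4$ proposals are all downward. By Lemma 5(3), $\mathbb P(G)\ge\pi u_t$ for a constant $\pi>0$ that depends only on $w$.

In a lost trial, any step of $\mathtt B$ starts at height at most $1-(w+1)=-w$ and is penalized. The final proposal of $\mathtt A$ is rejected, and the trial ends at the next ready time with the invariant intact.

Each lost trial adds $1$ to the smaller of $d_{\mathtt L}$ and $D$, so two lost trials raise $m$ by at least $1$. Initially $m>0$, and always $t\ge m-\delta$. Lemma 6 with $j^*=2\lceil4k+\delta\rceil$ gives $\mathbb P(T\ge N)\ge2^{-O(k+\delta)}$. ∎

### 5.6 The Third Phase: Learning the Second Piece

Assume (F) again, with the four objectives. We say that $\mathtt B$ *takes over* when it becomes the unique objective of minimum depth at a height above $-w$. It is then kept, and finds the optimum in $O(n\log n)$ expected steps. If $D\ge1$, every unpenalized step of $\mathtt B$ results in a takeover.

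A *block* is a maximal run of consecutive penalized steps of $\mathtt L$, $\mathtt J$ and $\mathtt B$ within an excursion.

**Lemma 10 (Short Blocks).** *A block starts at height at least $0$. It uses each objective at most twice, and a second use takes place at depth exactly $d_{\mathtt A}$. The expected time from a ready time to the next ready time, takeover or optimum is $O(1)$.*

*Proof.* A block follows a penalized step of $\mathtt A$, which ends at height at least $0$. Before that step $\mathtt A$ had minimum depth. So at the start of the block $d_f\ge d_{\mathtt A}-1$ for every $f$, which gives the second claim.

Heights therefore stay at least $-6$, where the upward probability is at most $(k+6)/n\le4p$. By additive drift, an excursion has expected length $O(1)$. Climbing back takes at most $6/p$ expected steps. It is needed only after a nontrivial excursion, which has probability $p$.

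One detail remains when $D=0$. Then $\mathtt B$ may reject a proposal while it is tied with $\mathtt L$ or $\mathtt J$ at depth $0$. Such steps change nothing, and their expected number is $O(1)$. We delete them from the run. ∎

Level $0$ is a short transient. After the first penalty of $\mathtt A$, the height is $1$ and $d_{\mathtt A}>0=d_{\mathtt B}$. Then $\mathtt L$ and $\mathtt J$ make at most one step each before $\mathtt B$ takes over or is penalized. For $w\ge2$ it takes over, since it acts at heights at least $-1$. At an expected cost of $O(1/p)$ we may thus assume $D\ge1$, and for $w\ge2$ we may start from $1\le D\le4$.

*Proof of Theorem 1(4).* If $\mathrm{Hit}$ occurs, the excursion ends with a takeover or at the optimum. Lemmas 5(1), 7 and 10 give $\mathbb E(T)=O(N+n^2/\ell^2+n\log n)=O(N)$.

For the second claim, condition on $E$. Then $V\le2$, so by the proof of Lemma 7 the first ready time has expectation $O(n\log n)$. At that time $0<Q[0,\mathtt A]\le1/(1-\gamma)$, and each trivial excursion multiplies this entry by $\lambda$. By (A), a constant number of trivial excursions gives $-\eta<d_{\mathtt A}<0$, and this happens with probability $\Omega(1)$.

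With probability $\Omega(1)$, the next nontrivial excursion is $\mathtt A^+\mathtt L^-\mathtt A^-$ and the one after it starts with $\mathtt A^+$ followed by $\mathtt B$. Then $\mathtt B$ takes over at height at least $1$. All waiting times involved have expectation $O(n\log n)$, so Markov's inequality finishes the proof. ∎

Now let $w\ge2$. We divide the run, from the first ready time until a takeover or the optimum, into *stages*. A stage lasts until the ready time that follows its first excursion in which $\mathtt B$ is selected. Every stage except the last raises the level. By Lemma 7, $d_{\mathtt B}=D-\zeta$ throughout, with $0\le\zeta<1-\delta$.

An excursion is *fresh* if it is nontrivial and starts with $d_{\mathtt A}\le0$. A stage is *irregular* if $\mathtt B$ is selected in a fresh excursion, and *regular* otherwise. The next lemma explains why the threshold is at $w=2$.

**Lemma 11 (Parity Lemma).** *A regular stage that is not the last raises the level by exactly $1$. Among any three consecutive regular stages, one is the last.*

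*Proof.* Consider a regular stage that starts at level $D$ and is not the last. Its final excursion starts with $0<d_{\mathtt A}<\delta$, so $d_{\mathtt A}-d_{\mathtt B}$ is not an integer during that excursion. Hence $\mathtt B$ is first selected after exactly $D$ steps of $\mathtt A$, and at that moment $d_{\mathtt B}<d_{\mathtt A}$.

By Lemma 10, $\mathtt B$ is selected only once before the next step of $\mathtt A$, and $\mathtt L$ and $\mathtt J$ precede it at most once each in the block. Since $\mathtt B$ is penalized, its step starts at height at most $-2$. So both $\mathtt L$ and $\mathtt J$ precede it, and it moves from height $-2$ to $-3$.

At most two more steps follow in the block. The next step of $\mathtt A$ therefore starts below height $0$ and ends the excursion, at level $D+1$. When $\mathtt A$ is selected for that step,
$$d_{\mathtt L},\,d_{\mathtt J}\ge d_{\mathtt A}>d_{\mathtt B}-1 .\tag{B}$$

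Suppose that the preceding stage was also regular. By (B) for that stage, $\mathtt L$ and $\mathtt J$ make at most one step each in the present stage before $\mathtt B$ is selected. So exactly $D+2$ steps lead from height $0$ to height $-2$, and $D$ is even.

The second and third of three consecutive regular stages have consecutive levels, and these cannot both be even. ∎

Put $W(D)=(3/p)^{D/2}$.

**Lemma 12.** *Consider a stage that starts at level $D\ge1$, and condition on the past.*

1. *Its expected duration is $O(W(D)/p)$.*
2. *It is irregular with probability $O\big(D\,(16p)^{D/2}/p\big)$.*
3. *Given also the history up to its first selection of $\mathtt B$, its final level $D'$ satisfies $\mathbb E\,W(D')\le4W(D)/p$.*

*Proof.* Before $\mathtt B$ is selected, $\mathtt L$ and $\mathtt J$ are used only at depths in $(-1,D]$. So they make at most $2D+2$ steps.

(1) After $D+1$ penalties, $d_{\mathtt A}>D$. An excursion in which $U_{D+1}$ holds therefore selects an objective other than $\mathtt A$, or finds the optimum. The stage has at most $2D+3$ such excursions. Its expected number of excursions is thus at most
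$$(2D+3)/u_{D+1}\le(2D+3)(2/p)^{D/2+1}=O(W(D)/p).$$
Now apply Lemma 10.

(2) A nontrivial excursion that uses only $\mathtt A$ leaves $d_{\mathtt A}>0$, and trivial ones preserve this. So the stage has at most $2D+3$ fresh excursions.

For $\mathtt B$ to be selected in a fresh excursion, $\mathtt A$ must first be penalized at least $D$ times. Then, for some $t\ge D$, the first $t$ steps are penalized and end at height at least $0$. At least $t/2$ of them are upward, and the first is given. This has probability at most
$$\sum_{t\ge D}2^t(4p)^{t/2-1}=O\big((16p)^{D/2}/p\big).$$

(3) A block in which $\mathtt B$ is penalized reaches height $-3$. For a later block to occur in the same excursion, this one must end at height at least $0$. It must then consist of three downward steps followed by three upward steps. The upward proposals are still to be revealed when $\mathtt B$ is first selected in the block, and they have probability $(k+1)(k+2)(k+3)/n^3\le8p^3$.

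Each block raises the level by at most $2$. Hence
$$\mathbb E\,W(D')\le W(D)\sum_{i\ge0}(3/p)^{i+1}(8p^3)^i\le4W(D)/p.\qquad∎$$

*Proof of Theorem 1(3).* Cut the sequence of stages after each irregular stage, and number the resulting groups $j=1,2,\dots$. If group $j$ exists and starts at level $D$, put $Z_j=W(D)$. Otherwise put $Z_j=0$. We have $D\ge j$, and $Z_1\le W(4)=O(p^{-2})$.

By Lemma 11, the group has at most three stages, at levels $D$, $D+1$ and $D+2$. By Lemma 12(1), its expected duration is $O(p^{-2})Z_j$. By Lemma 12(2) and (3),
$$\mathbb E(Z_{j+1}\mid\text{past})\le\sum_{i=D}^{D+2}O\Big(\frac{i\,(16p)^{i/2}}p\Big)\frac{4W(i)}p=O\big(D\,(16p)^{D/2}p^{-2}\big)\,Z_j .$$
For $D\le4$ the right-hand side is $O(p^{-2})$. For $D\ge5$ it is $O(D\,3^{-D/2})Z_j$, because $16p<1/3$.

So $\mathbb E(Z_j)=O(p^{-2})$ for each fixed $j$, and $\mathbb E(Z_{j+1})\le\frac12\mathbb E(Z_j)$ once $j$ exceeds an absolute constant. Therefore $\sum_j\mathbb E(Z_j)=O(p^{-2})$, and all stages together take $O(p^{-4})$ expected steps. Adding Lemma 7 and the final climb gives $\mathbb E(T)=O(n^4/k^4+n\log n)$. ∎

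## 6 Conclusion and Future Work

The efficiency of LRSAO on $\text{Jump}_\ell$ depends on how the helpful information is divided among the objectives. One cut in RightBridge can cost as much as deleting everything beyond the cut. An overlap of two steps repairs this and an overlap of one does not. Two constant objectives undo the repair.

Three questions remain open. We do not know the best exponent in Theorem 1(3). For $k\gg\sqrt n$ we have bounded the expected runtime, but not the typical duration of a locked run. Finally, the analysis assumes exact arithmetic, as does [4]. Rounding eventually erases the differences between large depths, and it would be useful to know how the runtime depends on the precision of the Q-table.
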